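# MINIMAX ESTIMATION OF THE ROC CURVE AND ITS SUMMARIES WITH LAPLACE ERRORS WHEN ONLY $X-Y$ IS SMOOTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trong and Nguyen estimated $\theta=\mathbb P(X<Y)$, the area under the ROC curve, from two independent samples with standard Laplace errors. They worked on a class $\mathfrak F_{\beta,C}$, $\beta>1/2$, which restricts only the smoothness of $X-Y$. We determine how far estimation on this class extends beyond $\theta$. Let $N$ be the smaller sample size. After retuning, their estimator has root mean square error $\mathcal O(N^{-(2\beta+1)/(4\beta+5)})$. In contrast, for every $\beta$, no continuous functional of the ROC curve can be estimated uniformly over the class faster than $N^{-1/5}$ unless it is a function of $\theta$. This rate is attained for functionals that are Lipschitz with respect to the area between curves. The minimax rate for the Youden index is $N^{-1/8}$. For the curve itself, with deviations taken perpendicular to the diagonal and measured in $L^p$, the minimax rate is $N^{-1/5}$ for $1\le p<5/3$, $N^{-1/5}(\log N)^{3/5}$ for $p=5/3$, and $N^{-(1+1/p)/8}$ for $5/3<p\le\infty$.

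**Keywords.** Deconvolution, Laplace errors, ROC curve, Youden index, minimax lower bound.

## 1. INTRODUCTION

Let $X$ and $Y$ be independent random variables with unknown densities $f_X,f_Y$ and distribution functions $F,G$. The data are

$$X_j'=X_j+\zeta_j,\qquad Y_k'=Y_k+\eta_k,\qquad j=1,\dots,n;\ k=1,\dots,m.\tag{1}$$

Here the $X_j$ are copies of $X$, the $Y_k$ are copies of $Y$, the errors have the density $g_L(x)=e^{-|x|}/2$, and all these variables are independent. We study the estimation of the ROC curve $x\mapsto(1-F(x),1-G(x))$ and of its numerical summaries.

The best known summary is the area under the curve, $\theta:=\mathbb P(X<Y)$ (see Bamber [6]). Partial areas and the Youden index $\sup_x\{F(x)-G(x)\}$ are also standard in medical diagnosis (see Pepe [15]). The probability that one strength exceeds several stresses is used in reliability (see Kotz et al. [18]).

For contaminated data, the nonparametric theory has concentrated on $\theta$. Dattner [11] obtained optimal rates for supersmooth errors, Trong et al. [8, 9] treated compactly supported errors, and Phuong-Thuy [5] treated unknown errors. Trong-Nguyen [7] studied model (1) on the class

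$$\mathfrak F_{\beta,C}=\Big\{(f_X,f_Y):\int_{-\infty}^{\infty}|f_X^{\mathcal F}(t)||f_Y^{\mathcal F}(t)|(1+t^2)^\beta dt\le C\Big\},\qquad\beta>\tfrac12,\ C>0,$$

and proved a polynomial rate whose exponent is below $1/20$. Corrections for measurement error in parametric ROC models appear in Reiser [3], Perkins-Schisterman [16] and Vexler et al. [2]. Minimax rates are known for a single distribution function (see Fan [14], Hall-Lahiri [17], Dattner et al. [12]) and for classification from noisy samples (see Loustau-Marteau [19]). These results do not cover $\mathfrak F_{\beta,C}$, which constrains only the law of $X-Y$ and allows either density to be arbitrarily rough.

We show that this class separates $\theta$ from all other continuous summaries. As $\beta$ grows, the rate for $\theta$ can be brought arbitrarily close to $N^{-1/2}$, where $N:=\min\{n,m\}$. Every continuous summary that is not a function of $\theta$ has minimax risk at least of order $N^{-1/5}$, whatever $\beta$ is. We also find the minimax rates for the Youden index and for the whole curve. To our knowledge, neither this characterization of $\theta$ nor these rates have appeared before.

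We use the following notation. The Fourier transform is $\varphi^{\mathcal F}(t)=\int e^{itx}\varphi(x)dx$, and its support is called the *spectrum* of $\varphi$. Convolution is denoted by $*$, and $x_+=\max\{x,0\}$. We write $A\lesssim B$ if $A\le\text{const}\cdot B$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on fixed objects such as the class, the functional and the loss, but never on $n,m$. All rate statements refer to sufficiently large $N$.

## 2. MAIN RESULTS

Let $F,G$ be distribution functions without a common atom. The points $(u,v)=(F(x),G(x))$, with jumps filled by segments, trace a monotone curve from $(0,0)$ to $(1,1)$. This is the ROC curve turned through $180^\circ$. It meets each line $u+v=z$, $0\le z\le2$, exactly once, and we put $\rho_{F,G}(z):=u-v$ at that point. We call $\rho=\rho_{F,G}$ the *profile*. It describes the ROC curve as a graph over the diagonal.

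Profiles belong to the set $\mathcal P$ of 1-Lipschitz functions on $[0,2]$ that vanish at both ends. For $\rho,\tilde\rho\in\mathcal P$ we have $\|\rho-\tilde\rho\|_\infty^2\le2\|\rho-\tilde\rho\|_1$, so all $L^p$ norms define the same topology on $\mathcal P$. The area and the Youden index are

$$\theta=\frac12+\frac12\int_0^2\rho(z)dz,\qquad\mathcal Y(\rho)=\max_z\rho(z).$$

The area between two curves is half the $L^1$ distance of their profiles. Computing it by horizontal or vertical sections gives

$$\|\rho_{F,G}-\rho_{\tilde F,G}\|_1=2\int|F-\tilde F|\,dG,\qquad\|\rho_{F,G}-\rho_{F,\tilde G}\|_1=2\int|G-\tilde G|\,dF.\tag{2}$$

We begin with a benchmark for $\theta$. In model (1), the estimator of [7] is

$$\hat\theta_\gamma=\frac12-\frac1{nm}\sum_{j,k}\Delta(X_j'-Y_k'),\qquad\Delta(x)=\frac1\pi\int_0^\infty\frac{\sin tx}{t}\,\frac{(1+t^2)^2}{\{1+\gamma t^s(1+t^2)^2\}^2}\,dt.$$

**Proposition 2.1** *Let $\beta>1/2$, $s>1$, $s\ge2\beta-3$ and $\gamma=N^{-(s+4)/(4\beta+5)}$. Then*

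$$\sup_{\mathfrak F_{\beta,C}}\big(\mathbb E|\hat\theta_\gamma-\theta|^2\big)^{1/2}\lesssim N^{-(2\beta+1)/(4\beta+5)}.$$

This is a standard bias-variance calculation, included for comparison. Its exponent exceeds $2/7$ and equals the one-sample exponent in [12] for Sobolev index $2\beta+1/2$.

We say that $\Phi:\mathcal P\to\mathbb R$ is *a function of $\theta$* if $\Phi(\rho)$ depends only on $\int\rho$. The next proposition shows that no other continuous summary is determined by the laws of $Y$ and $X-Y$. For $b>0$, let $\mathcal G_b$ be the set of continuous densities $g\asymp(1+x^2)^{-1}$ with spectrum in $[-b,b]$. An example is the average of $(1-\cos bx)/(\pi bx^2)$ and its translate by $\pi/b$. Let $\mathcal D_b$ be the set of real Schwartz functions whose spectrum is compact and disjoint from $[-b,b]$.

**Proposition 2.2** *Let $b>0$, and let $\Phi:\mathcal P\to\mathbb R$ be continuous and not a function of $\theta$. Then there are a distribution function $G$ with density in $\mathcal G_b$, and distribution functions $F_0,F_1$ with densities $f_0,f_1\gtrsim(1+x^2)^{-1}$ of compact spectrum, such that*

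$$F_1-F_0\in\mathcal D_b\qquad\text{and}\qquad\Phi(\rho_{F_0,G})\ne\Phi(\rho_{F_1,G}).$$

It is classical that two different laws can have the same convolution with a third (see Feller [20, Section XV.2]). The proposition says that such examples are plentiful enough to affect every continuous summary except the functions of $\theta$.

To state the minimax results, we introduce two further classes of pairs of densities:

$$\mathfrak B_b=\{f_X^{\mathcal F}f_Y^{\mathcal F}=0\text{ outside }[-b,b]\},\qquad\mathfrak M_C=\{\mathbb P(|X-Y|\le x)\le Cx\text{ for all }x>0\}.$$

We consider any class $\mathfrak C$ such that

$$\mathfrak B_b\subset\mathfrak C\subset\mathfrak M_C\quad\text{for some }b,C>0.\tag{3}$$

Every $\mathfrak F_{\beta,C}$ satisfies (3). The first inclusion holds when $2b(1+b^2)^\beta\le C$, and the second holds because the density of $X-Y$ is at most $C/(2\pi)$. With infima over all estimators in model (1), put

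$$\mathcal R(\Phi)=\inf_{\tilde\Phi}\sup_{\mathfrak C}\big(\mathbb E|\tilde\Phi-\Phi(\rho)|^2\big)^{1/2},\qquad\mathcal R_p=\inf_{\tilde\rho}\sup_{\mathfrak C}\big(\mathbb E\|\tilde\rho-\rho\|_p^2\big)^{1/2}.$$

**Theorem 2.3** *Assume (3). If $\Phi:\mathcal P\to\mathbb R$ is continuous and not a function of $\theta$, then*

$$\mathcal R(\Phi)\gtrsim N^{-1/5}.$$

*If, in addition, $\Phi$ is Lipschitz for $\|\cdot\|_1$, then $\mathcal R(\Phi)\asymp N^{-1/5}$.*

If an $L^1$-Lipschitz $\Phi$ is a function of $\theta$, then it is Lipschitz in $\theta$, as the profiles $(2\theta-1)\min\{z,2-z\}$ show. Proposition 2.1 and Theorem 2.3 therefore give a characterization: *on $\mathfrak F_{\beta,C}$, an $L^1$-Lipschitz summary has minimax risk $o(N^{-1/5})$ if and only if it is a function of $\theta$.*

For example, consider $\int_0^1\omega(u)\mathrm{ROC}(u)du$ with a bounded weight $\omega$ that is not almost everywhere constant. It is $L^1$-Lipschitz, and a small area-preserving perturbation of the diagonal changes it. Hence its minimax rate is $N^{-1/5}$. This covers every proper partial area, and $\mathbb P(\max\{X_1,\dots,X_r\}<Y)$ for every $r\ge2$.

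Next, we construct an estimator of the whole curve. For $0\le j\le j_*:=\lfloor\frac1{20}\log_2N\rfloor$, let

$$h_j=2^jN^{-1/4},\qquad\sigma_j=(Nh_j^3)^{-1/2}=2^{-3j/2}N^{-1/8}.\tag{4}$$

Let $Q_n$ be the empirical distribution function of the first sample. For $h=h_j$ and $i\in\mathbb Z$, put

$$\check F_i=\int Q_n(ih+hx)(1-|x|)_+dx-\frac{Q_n(ih+h)-2Q_n(ih)+Q_n(ih-h)}{h^2},$$

and let $\hat F_i$ be the truncation to $[0,1]$ of

$$\sup_{k\le i}\inf_{l\ge i}\frac{\check F_k+\dots+\check F_l}{l-k+1}.\tag{5}$$

The sequence $\hat F_i$ is nondecreasing, and it equals $0$ far to the left and $1$ far to the right. Define $\hat G_i$ in the same way from the second sample. Let $\hat\rho_j$ be the profile of the two step distribution functions that equal $\hat F_i$ on $[ih,ih+h)$ and $\hat G_i$ on $[ih+h/2,ih+3h/2)$, respectively. With $\mathcal S_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$, set

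$$\hat\rho=\hat\rho_{j_*}+\sum_{j<j_*}\mathcal S_{8\sigma_j}(\hat\rho_j-\hat\rho_{j+1}).\tag{6}$$

Isotonic inversion in deconvolution is due to van Es et al. [4]. Thresholding across scales, and the resulting change of rate with $p$, are familiar from Donoho et al. [10]. Here the thresholding is applied to profiles, because $F$ and $G$ have no regularity of their own.

**Theorem 2.4** *Assume (3). Then $\mathcal R(\mathcal Y)\asymp N^{-1/8}$, and*

$$\mathcal R_p\asymp r_p:=\begin{cases}N^{-1/5},&1\le p<5/3,\\ N^{-1/5}(\log N)^{3/5},&p=5/3,\\ N^{-(1+1/p)/8},&5/3<p\le\infty.\end{cases}$$

*These rates are attained by $\max\hat\rho$ and $\hat\rho$, which depend on neither $p$ nor the class.*

In each lower bound, all the hypotheses share one law of $Y$ and one law of $X-Y$. The lower bounds therefore remain true when both laws are revealed to the statistician.

## 3. CONCLUSIONS

With Laplace errors, the smoothness built into $\mathfrak F_{\beta,C}$ permits a nearly parametric rate for $\mathbb P(X<Y)$ when $\beta$ is large. This improvement extends to no continuous ROC summary other than functions of $\mathbb P(X<Y)$. For partial areas, the Youden index and the whole curve, the rates are the same whether $X-Y$ merely has a bounded density or has a density of compact spectrum.

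Our least favourable laws of $Y$ are close to lattice laws. The lower bounds therefore do not apply to smaller classes that bound or smooth both densities separately.

## 4. PROOFS

**Proof of Proposition 2.1.** Put $R=N^{1/(4\beta+5)}$, so that $\gamma=R^{-(s+4)}$, and put $k(t)=\{1+\gamma t^s(1+t^2)^2\}^{-2}$. On $[0,1]$ we have $1-k(t)\le8\gamma t^s$. Since $s+4\ge2\beta+1$, for $t\ge1$ we have

$$1-k(t)\le8(t/R)^{2\beta+1},\qquad k(t)\le\min\{1,(R/t)^{2s+8}\}.$$

The sine integral is bounded, and $|(1+t^2)^2k(t)-1|\lesssim t$ on $[0,1]$. Hence the contribution of $[\varepsilon,1]$ to $\Delta(x)$ is bounded uniformly in $x,\varepsilon,\gamma$. We may therefore take expectations before letting $\varepsilon\to0$. The inversion formula $\theta=\frac12-\frac1\pi\int_0^\infty t^{-1}\operatorname{Im}\{f_X^{\mathcal F}\overline{f_Y^{\mathcal F}}\}dt$ gives

$$|\mathbb E\hat\theta_\gamma-\theta|\le\int_0^\infty\frac{1-k(t)}t|f_X^{\mathcal F}f_Y^{\mathcal F}|\,dt\lesssim R^{-(2\beta+1)}.$$

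The contribution of $[1,\infty)$ to $\Delta$ has a Fourier transform of modulus $\lesssim|t|^3k(|t|)$. Averaging over $X'$ or over $Y'$ multiplies this modulus by at most $(1+t^2)^{-1}$. The densities of $X'$, $Y'$ and $X'-Y'$ are at most $1/2$. By Plancherel's theorem, $\Delta(X'-Y')$ has second moment $\lesssim R^7$, and its conditional expectations given $X'$ and given $Y'$ have second moments $\lesssim R^3$. The Hoeffding decomposition now yields

$$\operatorname{Var}\hat\theta_\gamma\lesssim R^3/N+R^7/N^2\lesssim R^{-2(2\beta+1)}.\qquad\square$$

**Proof of Proposition 2.2.** Suppose that no such $G,F_0,F_1$ exist. Then

$$\Phi(\rho_{F_0,G})=\Phi(\rho_{F_1,G})\quad\text{whenever }G'\in\mathcal G_b,\ \ f_0,f_1\gtrsim(1+x^2)^{-1},\ \ F_1-F_0\in\mathcal D_b.\tag{7}$$

To remove the requirement of compact spectrum here, convolve $f_0,f_1$ with a Schwartz probability density of compact spectrum, let its scale tend to zero, and use (2). We show that (7) forces $\Phi$ to be a function of $\theta$.

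Identify a probability measure $\mu$ on $[0,1]$ with the profile of the pair formed by $\mu$ and the uniform law. Every element of $\mathcal P$ arises in this way, and $\theta=1-\int v\,d\mu(v)$. By (2), $\Phi(\mu)$ is weakly continuous. If $g=G'\in\mathcal G_b$, then $\rho_{F,G}$ corresponds to the law of $G(X)$.

*Step 1: the invariant directions form a weak\* closed space.* Let $\mathcal U$ be the set of densities in $L^\infty(0,1)$ with positive essential infimum. Let $\mathcal W$ consist of those $\nu\in L^\infty(0,1)$ with $\int\nu=0$ such that

$$\Phi(\mu+t\nu)=\Phi(\mu)\quad\text{whenever }\mu,\ \mu+t\nu\in\mathcal U.$$

It suffices to check this for each $\mu\in\mathcal U$ and all small $|t|$, because a locally constant function on an interval is constant. It follows that $\mathcal W$ is a linear space.

Suppose that $\nu_k\in\mathcal W$ and $\nu_k\to\nu$ in the weak\* topology. The sequence is bounded, so for small $|t|$ all the densities $\mu+t\nu_k$ lie in $\mathcal U$. They converge weakly to $\mu+t\nu$, so $\nu\in\mathcal W$. By the Krein-Šmulian theorem, a weak\* sequentially closed convex subset of the dual of a separable Banach space is weak\* closed (see Conway [13, Section V.12]). Hence $\mathcal W$ is weak\* closed.

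*Step 2: the annihilator of $\mathcal W$.* Let $J\in L^1(0,1)$ annihilate $\mathcal W$. For $g=G'\in\mathcal G_b$ and $D\in\mathcal D_b$, the bounded function $(D'/g)\circ G^{-1}$ lies in $\mathcal W$. This is (7) applied to the densities $(\mu\circ G)g$ and $(\mu\circ G)g+tD'$. Differentiation maps $\mathcal D_b$ onto itself, so

$$\int J(G(x))D(x)dx=0\qquad\text{for all }G'\in\mathcal G_b,\ D\in\mathcal D_b.\tag{8}$$

Fix one such $G$. Since $\int|J\circ G|g<\infty$, the function $J\circ G$ is a tempered distribution, and (8) says that its spectrum lies in $[-b,b]$. After a change on a null set, it is therefore smooth, with all derivatives of polynomial growth. Now $g'$ is bounded, $1/g\lesssim1+x^2$, and $G(1-G)\asymp(1+|x|)^{-1}$. By the chain rule, $J$ is smooth on $(0,1)$, and for some $K$,

$$|J(v)|+|J'(v)|+|J''(v)|\le K\{v(1-v)\}^{-K}.\tag{9}$$

Let $B$ be a real Schwartz function with spectrum in $[-b,b]$. For small $|\varepsilon|$, the function $g+\varepsilon B'$ lies between $g/2$ and $2g$, and so belongs to $\mathcal G_b$. Its distribution function $G_\varepsilon=G+\varepsilon B$ satisfies $G_\varepsilon(1-G_\varepsilon)\ge G(1-G)/4$. By (9), we may differentiate (8), written for $G_\varepsilon$, twice at $\varepsilon=0$. We find that $J''(G)B^2$ has spectrum in $[-b,b]$. By polarization, the same holds for complex $B$.

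Take $B=B_0e^{\pm3ibx/4}$, where $B_0\ne0$ is a Schwartz function with spectrum in $[-b/4,b/4]$. Then the spectrum of $J''(G)B_0^2$ lies in both $[b/2,5b/2]$ and $[-5b/2,-b/2]$, so this function vanishes. Since $B_0$ is analytic, $J''=0$. Thus $J$ is affine.

*Step 3: conclusion.* By Steps 1 and 2 and the Hahn-Banach theorem, $\mathcal W$ contains every bounded $\nu$ with $\int\nu(v)dv=\int v\nu(v)dv=0$. Hence $\Phi$ is constant on the elements of $\mathcal U$ with a given mean.

Any probability measure with mean in $(0,1)$ is a weak limit of elements of $\mathcal U$ with that same mean. Indeed, $\mathcal U$ is weakly dense, and the mean of an approximation can be corrected by mixing it, with vanishing weight, with one of two fixed elements of $\mathcal U$. The means $0$ and $1$ each determine the measure. Therefore $\Phi$ is a function of $\theta$, a contradiction. $\square$

The lower bounds rely on the following lemma. Put $\|\Psi\|_*^2=\int(1+x^2)\Psi(x)^2dx$. For a signed measure $\lambda$, Minkowski's inequality gives

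$$\|\Psi*\lambda\|_*\le\sqrt2\,\|\Psi\|_*\int\sqrt{1+x^2}\,d|\lambda|(x).\tag{10}$$

**Lemma 1** *Consider two hypotheses with the same law of $Y$, under which $X$ has the densities $f$ and $f+\Psi''$. Suppose that $\Psi$ is smooth, that $\Psi,\Psi',\Psi''$ are bounded, that $f\ge c_0(1+x^2)^{-1}$ with $c_0>0$, and that $n\|\Psi\|_*^2\le K$. Then there is $c=c(c_0,K)>0$ such that, for all points $a_0,a_1$ of a normed space, all estimators $\tilde a$ and all $1\le q<\infty$,*

$$\mathbb E_0\|\tilde a-a_0\|^q+\mathbb E_1\|\tilde a-a_1\|^q\ge c\,(\|a_0-a_1\|/2)^q.$$

**Proof.** We have $g_L*\Psi''=g_L*\Psi-\Psi$ and $g_L*f\gtrsim(1+x^2)^{-1}$. By (10), the $\chi^2$ divergence between the two laws of $X'$ is $\lesssim\|\Psi\|_*^2$. The Kullback-Leibler divergence between the laws $\mathbb P_1,\mathbb P_0$ of the data is thus at most a constant $K'$. Hence $\int\min\{d\mathbb P_0,d\mathbb P_1\}\ge e^{-K'}/2$ (see Tsybakov [1, Lemma 2.6]). At every sample point, one of the two distances is at least $\|a_0-a_1\|/2$. $\square$

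We also use lattice measures. For a continuous function $\varphi$ of compact spectrum with $|\varphi|\lesssim(1+x^2)^{-1}$, Poisson summation gives

$$\varphi_{[w]}:=\sum_{k\in\mathbb Z}w\varphi(kw)\delta_{kw},\qquad\varphi_{[w]}^{\mathcal F}(t)=\sum_{l\in\mathbb Z}\varphi^{\mathcal F}(t+2\pi l/w).\tag{11}$$

If $g\in\mathcal G_b$ and $w<\pi/b$, then $g_{[w]}$ is a probability measure whose Fourier transform vanishes outside

$$\Lambda=[-b,b]+(2\pi/w)\mathbb Z.$$

Its distribution function is denoted by $G_w$. We prove the lower bounds on $\mathfrak B_b$, using two reductions.

First, we assume $N=n$. The replacement of $(X,Y)$ by $(-Y,-X)$ exchanges the samples and changes $\rho(z)$ to $\rho(2-z)$. It preserves $\mathfrak B_b$, $\theta$, $\mathcal Y$ and the $L^p$ distances.

Second, we allow $Y$ to have the law $g_{[w]}$. To obtain a density, add to $Y$ an independent uniform variable on $[-\varepsilon,\varepsilon]$. This does not enlarge the spectrum of $X-Y$, and by (2) the profiles converge as $\varepsilon\to0$. Only finitely many hypotheses occur for each $N$. So, for small $\varepsilon$, the separations proved below lose at most a factor of two.

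**Proof of Theorem 2.3.** Take $g=G'$, $F_0$, $F_1$ from Proposition 2.2, and put $D=F_1-F_0$ and $F_t=F_0+tD$. Choose $b_1>b$ such that $f_0,f_1,D$ have spectra in $[-b_1,b_1]$. Since $G_w\to G$ as $w\to0$, by (2) we can fix $w<\pi/b_1$ such that $\phi(t):=\Phi(\rho_{F_t,G_w})$ satisfies $\delta:=|\phi(1)-\phi(0)|>0$.

Let $M=\lceil n^{1/5}\rceil$. For some $t\in\{0,1/M,\dots,1-1/M\}$,

$$|\phi(t+1/M)-\phi(t)|\ge\delta/M.\tag{12}$$

Fix a smooth $\Psi_0$ supported in $(-1,1)$ with $\Psi_0'(0)=1$. For a constant $A$, put $h=A/M$ and

$$\Psi(x)=\frac hM\sum_{k\in\mathbb Z}D(kw)\Psi_0\Big(\frac{x-kw}h\Big).$$

For large $n$ we have $h<w/2$, so the summands have disjoint supports. Hence $|\Psi''|\le KA^{-1}(1+x^2)^{-1}$ with $K$ independent of $A$. Fix $A$ so large that $|\Psi''|\le\min\{f_0,f_1\}$. Then $F_t+\Psi'$ is a distribution function. Our two hypotheses for $X$ are $F_t$ and $F_t+\Psi'$, with $Y\sim g_{[w]}$.

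The function $\Psi$ is a multiple of $\Psi_0(\cdot/h)*D_{[w]}$, so $\Psi^{\mathcal F}=0$ on $\Lambda$ by (11). The law of $X-Y$ is thus the same under both hypotheses. Its spectrum lies in $\Lambda\cap[-b_1,b_1]=[-b,b]$.

On $w\mathbb Z$ we have $F_t+\Psi'=F_{t+1/M}$. By (2), the two values of $\Phi$ are $\phi(t)$ and $\phi(t+1/M)$. Finally, $\|\Psi\|_*^2\lesssim h^3/M^2\lesssim1/n$. Lemma 1 and (12) give $\mathcal R(\Phi)\gtrsim N^{-1/5}$.

If $\Phi$ has Lipschitz constant $K$ for $\|\cdot\|_1$, the estimator $\min_{\rho'\in\mathcal P}\{\Phi(\rho')+K\|\hat\rho-\rho'\|_1\}$ has error at most $K\|\hat\rho-\rho\|_1$. The upper bound then follows from Theorem 2.4, which is proved independently below. $\square$

For Theorem 2.4, we first analyse a single scale. For a random function $V$ on $[0,2]$, write $\overline V(z)=(\mathbb EV(z)^2)^{1/2}$.

**Lemma 2** *Let $(f_X,f_Y)\in\mathfrak M_C$, $N\ge2$ and $0\le j\le j_*$. There is a nonrandom $\rho_j\in\mathcal P$ with $\|\rho_j-\rho\|_1\lesssim h_j$ such that $V_j:=(|\hat\rho_j-\rho_j|-4\sigma_j)_+$ satisfies*

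$$\|\overline V_j\|_\infty\lesssim\sigma_j,\qquad\|\overline V_j\|_1\lesssim h_j,\qquad(\mathbb E\|V_j\|_\infty^2)^{1/2}\lesssim2^{-j/2}N^{-1/8}.\tag{13}$$

*The constants depend only on $C$.*

**Proof.** Write $h=h_j$ and $\sigma=\sigma_j$, and note that $N^{-1/2}\le h\le\sigma<1$.

*Step 1: discretization.* Let $U,U'$ have the density $(1-|x|)_+$, independently of each other and of $X,Y$. Put $I=\lceil X/h+U\rceil$ and $I'=\lceil Y/h+U'\rceil$, and let $F_i=\mathbb P(I\le i)$ and $G_i=\mathbb P(I'\le i)$. Let $\rho_j$ be the profile of the variables $hI$ and $hI'+h/2$. They differ from $X$ and $Y$ by at most $3h$. Applying (2) twice gives

$$\|\rho_j-\rho\|_1\le4\mathbb P(|X-Y|\le6h)\lesssim h.$$

Moreover, for $L\ge1$,

$$\mathbb P(|I-I'|\le L)\le\mathbb P(|X-Y|\le(L+3)h)\lesssim Lh.\tag{14}$$

*Step 2: the isotonic estimates.* The distribution function $Q$ of $X'$ satisfies $F=Q-Q''$. Therefore $\mathbb E\check F_i=F_i$, and

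$$\check F_i-F_i=\alpha_i-(\xi_i-\xi_{i-1}),\qquad\xi_i=\frac{(Q_n-Q)(ih+h)-(Q_n-Q)(ih)}{h^2},$$

where $|\alpha_i|\le\|Q_n-Q\|_\infty$. Let $\alpha$ be the larger of $\|Q_n-Q\|_\infty$ and its analogue for the second sample. The Dvoretzky-Kiefer-Wolfowitz inequality gives $\mathbb E\alpha^2\lesssim1/N$. The variable $nh^2\xi_i$ is a centred binomial variable with success probability at most $h/2$. As $nh\ge1$, we get $\mathbb E\xi_i^4\le2\sigma^4$.

Let $L\ge1$ be an integer. In (5), take $l=i+L-1$ for an upper bound and $k=i-L+1$ for a lower bound. The $\xi$ terms telescope, so

$$F_{i-L+1}-\alpha-\Xi_{i,L}\le\hat F_i\le F_{i+L-1}+\alpha+\Xi_{i,L},\tag{15}$$

and likewise for $\hat G_i$. Here $\Xi_{i,L}$ is the largest of

$$\sup_{d\ge L}\frac{|\xi_{i+L-1}-\xi_{i+L-1-d}|}d,\qquad\sup_{d\ge L}\frac{|\xi_{i-L+d}-\xi_{i-L}|}d$$

and their analogues for the second sample. Summing fourth moments gives $\mathbb E\Xi_{i,L}^4\lesssim\sigma^4L^{-3}$.

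*Step 3: few places carry much mass of both variables.* Put $x_i=\mathbb P(I=i)$ and $x_{i,L}=\mathbb P(|I-i|\le2L)$, and define $y_i,y_{i,L}$ from $I'$. Let $L_i$ be the largest integer $L\ge1$ with $\min\{x_{i,L},y_{i,L}\}\le\sigma$, or $1$ if there is none. It is finite because $\sigma<1$. If $L_i<L$, then both $x_{i,L}$ and $y_{i,L}$ exceed $\sigma$. Hence, by (14),

$$\sum_{i:L_i<L}(x_i+y_i)\le\frac1\sigma\sum_i(x_iy_{i,L}+y_ix_{i,L})\lesssim\frac{Lh}\sigma,$$

$$\#\{i:L_i<L\}\le\frac1{\sigma^2}\sum_ix_{i,L}y_{i,L}\le\frac{4L+1}{\sigma^2}\mathbb P(|I-I'|\le4L)\lesssim\frac{L^2h}{\sigma^2}.$$

Grouping the indices according to $2^l\le L_i<2^{l+1}$, we obtain

$$\sum_i(x_i+y_i)L_i^{-3/2}\lesssim h/\sigma,\qquad\sum_iL_i^{-3}\lesssim h/\sigma^2.\tag{16}$$

*Step 4: comparison of the curves.* The intervals $Z_i=[F_{i-1}+G_{i-1},F_i+G_i]$ cover $(0,2)$ and have lengths $x_i+y_i$. Fix $z\in Z_i$, and let $(u,v)$ be the point of the curve of $\rho_j$ with $u+v=z$. Put $L=L_i$, $\Theta_i=\max\{\Xi_{i-L,L},\Xi_{i+L-1,L}\}$ and $\varepsilon=\alpha+\Theta_i$. By (15),

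$$F_{i-2L+1}-\varepsilon\le\hat F_{i-L}\le F_{i-1}+\varepsilon,\qquad F_i-\varepsilon\le\hat F_{i+L-1}\le F_{i+2L-2}+\varepsilon,$$

and the same holds for $G$. We claim that the estimated curve has a point within $\sigma+\varepsilon$ of $(u,v)$ in each coordinate.

If $L=1$, the vertices $(F_{i-1},G_{i-1})$, $(F_i,G_{i-1})$ and $(F_i,G_i)$ are each estimated within $\varepsilon$, and the claim follows. If $L>1$, suppose that $y_{i,L}\le\sigma$; the other case is symmetric. Consider the estimated arc from $(\hat F_{i-L},\hat G_{i-L})$ to $(\hat F_{i+L-1},\hat G_{i+L-1})$. Its second coordinate stays within $\sigma+\varepsilon$ of $v$. Its first coordinate starts at or below $u+\varepsilon$ and ends at or above $u-\varepsilon$. This proves the claim.

Profiles are 1-Lipschitz, and $|x+y|+|x-y|=2\max\{|x|,|y|\}$. The claim thus gives $|\hat\rho_j(z)-\rho_j(z)|\le2(\sigma+\varepsilon)$. Consequently,

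$$V_j\le2\alpha+2(\Theta_i-\sigma)_+\quad\text{on }Z_i.$$

Since $(\Theta_i-\sigma)_+\le\Theta_i^2/\sigma$, we get $\overline V_j\lesssim N^{-1/2}+\sigma L_i^{-3/2}$ on $Z_i$. Together with (16), this proves the first two bounds in (13). The third follows from

$$\mathbb E\sup_i\Theta_i^4\lesssim\sigma^4\sum_iL_i^{-3}\lesssim h\sigma^2=2^{-2j}N^{-1/2}.\qquad\square$$

**Proof of Theorem 2.4.** By (4), for $1\le p<\infty$,

$$\sum_{j=0}^{j_*}h_j\sigma_j^{p-1}=N^{-(p+1)/8}\sum_{j=0}^{j_*}2^{j(5-3p)/2}\asymp r_p^p.\tag{17}$$

*Step 1: upper bounds.* If $|e|\le\lambda$, then $\mathcal S_\lambda(x+e)$ lies between $0$ and $x$, and within $2\lambda$ of $x$. As $\mathcal S_\lambda$ is 1-Lipschitz, for all $x,e$ we have

$$|\mathcal S_\lambda(x+e)-x|\le\min\{|x|,2\lambda\}+(|e|-\lambda)_+.$$

Applying this in (6) gives

$$|\hat\rho-\rho|\le|\rho_0-\rho|+\sum_{j<j_*}\min\{|\rho_j-\rho_{j+1}|,16\sigma_j\}+4\sigma_{j_*}+2\sum_{j\le j_*}V_j=:\sum_{j\le j_*}e_j,$$

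where $e_j$ collects the terms of index $j$. Note that $\|\rho_0-\rho\|_\infty\lesssim h_0^{1/2}=\sigma_0$ and $\sigma_{j_*}\asymp h_{j_*}$. By Lemma 2, each $e_j$ therefore satisfies the three bounds (13). Summing the third bound proves the upper bounds for $p=\infty$ and for $\mathcal Y$.

For $1\le p\le2$, the geometric decay of $\sigma_j$ gives

$$\Big(\sum_j\overline e_j\Big)^p\le p\sum_j\overline e_j\Big(\sum_{k\ge j}\overline e_k\Big)^{p-1}\lesssim\sum_j\overline e_j\,\sigma_j^{p-1}.$$

By Minkowski's integral inequality and (17),

$$(\mathbb E\|\hat\rho-\rho\|_p^2)^{1/2}\le\Big\|\sum_j\overline e_j\Big\|_p\lesssim r_p.$$

For $2<p<\infty$, use $\|\cdot\|_p\le\|\cdot\|_2^{2/p}\|\cdot\|_\infty^{1-2/p}$, Hölder's inequality and $r_2^{2/p}r_\infty^{1-2/p}=r_p$.

*Step 2: the hypotheses for the lower bounds.* Fix $g=G'\in\mathcal G_b$, translated so that its maximum is at $0$. Fix a real Schwartz function $\kappa$ with spectrum in $[-2b,2b]$ and $\kappa^{\mathcal F}=1$ on $[-b,b]$. Let $w=\sigma_0=N^{-1/8}$ and $Y\sim g_{[w]}$. For large $N$, we have $h_{j_*}<w/2$ and $\int\sqrt{1+x^2}\,d|\kappa_{[w]}|\lesssim1$, and (11) gives $\kappa_{[w]}^{\mathcal F}=1$ on $\Lambda$.

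Choose smooth densities $H_0,H_1$ of mean zero, supported in $\{1/2<|x|<1\}$. Take $H_0$ symmetric, and let $H_1$ put mass $0.6$ near $-0.6$ and mass $0.4$ near $0.9$. Then $H_1-H_0=\Psi_0''/10$, where $\Psi_0$ is smooth, supported in $(-1,1)$, and $\Psi_0'(0)=1$.

Let $j_1\in\{0,j_*\}$. Put $K_j=\lfloor2^{5j/2}\rfloor$ and $K=\sum_{j\le j_1}K_j$. Then

$$\tfrac12\le wK_j\sigma_j/h_j\le1,\qquad Kw\le2.\tag{18}$$

Assign a level $j(k)\le j_1$ to each $k\in\{0,\dots,K-1\}$, using level $j$ exactly $K_j$ times. Let $T(x)=\frac14g(0)(w-|x|)_+$. For a small constant $a>0$ and $\tau\in\{0,1\}^K$, define

$$A_\tau(x)=T'(x)+a\sum_{k<K}\frac{\sigma_{j(k)}}{h_{j(k)}}H_{\tau_k}\Big(\frac{x-kw}{h_{j(k)}}\Big),\qquad f^\tau=g+A_\tau-A_\tau*\kappa_{[w]}.$$

A summand of level $j$ vanishes unless the distance from $x$ to $w\mathbb Z$ lies in $(h_j/2,h_j)$, and these intervals are disjoint. By (18), it follows that $w\sum_l|A_\tau(x-lw)|\lesssim a+w$. Since $A_\tau$ is supported in $[-3,3]$,

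$$|A_\tau*\kappa_{[w]}(x)|\lesssim(a+w)\sup_{|y-x|\le3}|\kappa(y)|\lesssim(a+w)g(x),$$

with constants independent of $a$. Also $|T'|\le g/2$ for small $w$. Hence $f^\tau\ge g/4$ for small $a$ and large $N$.

On $\Lambda$ we have $(f^\tau)^{\mathcal F}=g^{\mathcal F}$. Thus $f^\tau$ is a density, and when $X\sim f^\tau$ the characteristic function of $X-Y$ is $|g^{\mathcal F}|^2$, for every $\tau$. It vanishes outside $[-b,b]$, as required. Let $F^\tau$ be the distribution function of $f^\tau$, and put $\rho^\tau=\rho_{F^\tau,G_w}$.

Put $\psi_k(x)=\frac a{10}\sigma_{j(k)}h_{j(k)}\Psi_0((x-kw)/h_{j(k)})$. Changing $\tau_k$ from $0$ to $1$ adds $(\psi_k-\psi_k*\kappa_{[w]})''$ to the density. By (10),

$$\|\psi_k-\psi_k*\kappa_{[w]}\|_*^2\lesssim\sigma_{j(k)}^2h_{j(k)}^3=1/n,$$

so Lemma 1 applies to any two neighbouring hypotheses. The same change adds

$$\frac a{10}\sigma_{j(k)}\{\mathbf 1_{l=k}-w\kappa((l-k)w)\}\tag{19}$$

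to $F^\tau(lw)$, for each $l\in\mathbb Z$.

*Step 3: lower bounds for the curve.* By (19), $|F^\tau(kw)-F^{0}(kw)|\lesssim aw$, where the superscript $0$ denotes the zero vector. For small $a$, this difference is at most $wg(kw)/3$ for all $0\le k<K$. Let $E_k$ be the middle third of the interval

$$F^0(kw)+[G_w(kw-),G_w(kw)].$$

The intervals $E_k$ are disjoint and have lengths $\asymp w$. For every $\tau$, the part of the curve corresponding to $E_k$ lies on the vertical segment created by the atom at $kw$. Hence $\rho^\tau(z)=2F^\tau(kw)-z$ on $E_k$. By (19), changing $\tau_k$ moves the profile by an amount $\gtrsim\sigma_{j(k)}$ throughout $E_k$.

For $1\le p\le2$, take $j_1=j_*$ and follow Assouad's argument (see [1]). Average over $\tau$, pair the hypotheses that differ only in $\tau_k$, and apply Lemma 1 in $L^p(E_k)$. By (17) and (18), every estimator satisfies

$$\max_\tau\mathbb E_\tau\|\tilde\rho-\rho^\tau\|_p^p\ge\sum_{k<K}2^{-K}\sum_\tau\mathbb E_\tau\int_{E_k}|\tilde\rho-\rho^\tau|^p\gtrsim\sum_{j\le j_*}K_jw\sigma_j^p\asymp r_p^p.$$

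Jensen's inequality gives $\mathcal R_p\gtrsim r_p$. For $2<p\le\infty$, take $j_1=0$. There are then two hypotheses, whose profiles are at $L^p$ distance $\gtrsim w^{1+1/p}=r_p$, and Lemma 1 applies directly.

*Step 4: lower bound for the Youden index.* Keep $j_1=0$. Since $F^\tau$ is continuous,

$$\mathcal Y(\rho^\tau)=\sup_{l\in\mathbb Z}\{F^\tau(lw)-G_w(lw-)\}.$$

The function $g''=g*\kappa''$ is integrable. The trapezoidal rule therefore gives $G(lw)-G_w(lw-)=\frac w2g(lw)+\mathcal O(w^2)$, uniformly in $l$. The primitive of $A_\tau$ is $T+\mathcal O(aw)$, and $T*\kappa_{[w]}=\mathcal O(w^2)$ on $w\mathbb Z$. Hence

$$F^\tau(lw)-G_w(lw-)=\frac w2g(lw)+\frac w4g(0)\mathbf 1_{l=0}+\mathcal O(aw+w^2),$$

with a constant independent of $a$ and $l$. For small $a$ and large $N$, the supremum is attained at $l=0$ under both hypotheses. By (19), the two Youden indices differ by at least $aw/20$. Lemma 1 gives $\mathcal R(\mathcal Y)\gtrsim N^{-1/8}$. $\square$
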